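\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tphi}{\tilde{\phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{Unbiased stochastic gradients of smoothing functions:\\ the optimal dependence on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The smoothing stochastic gradient method minimizes $\phi(\E[\psi(x,\xi)])$ by replacing the non-smooth outer function $\phi$ with a smoothing function of accuracy $\mu$. Its analysis requires exactly unbiased gradient estimates with second moment $O(1/\mu^2)$. We ask what such estimates cost when they must be built from ordinary samples and the smoothing function can be chosen freely. Let $\phi$ be convex and $1$-Lipschitz on $\R^m$, and let the noise be bounded by $\sigma$. We prove that the smallest product of expected sample size and second moment, over all convex smoothing functions and all unbiased estimators, is $\Theta(\sigma^2\log^2(2m)/\mu^2)$ in the worst case. Thus the order $1/\mu^2$ is always attainable, but not with a dimension-free constant. We also find the optimal cost for every other moment $q\in(1,\infty]$. It is dimension-free for $q<2$, grows polynomially in $m$ for $q>2$, and is $\Theta(\sigma^2\sqrt m/\mu^2)$ for bounded estimators.

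\section{Introduction}
Risk measures and penalties for expectation constraints are non-smooth functions of one or several expected values (see~\cite{ZL,ZX}). They lead to the stochastic compositional problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\; f(x)=\phi(\psi(x)),\qquad \psi(x)=\E[\psi(x,\xi)]\in\R^m,
\end{equation}
where $\psi$ is differentiable and $\phi$ may not be. Examples with $m=1$ are the absolute value and the hinge $\max\{0,\cdot\}$. An example with $m$ constraints is the vector hinge $\phi(\theta)=\|\theta_+\|$, where $\theta_+$ is the componentwise positive part. All vector norms are Euclidean.

Giovannelli, Tan, and Vicente~\cite{GTV} proposed the smoothing stochastic gradient (SSG) method, which takes stochastic gradient steps on $\tilde f(x,\mu)=\tphi(\psi(x),\mu)$ while decreasing $\mu$. We scale the smoothing parameter so that it measures the accuracy.

\begin{definition}\label{def:smoothing}
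We call $\tphi$ a smoothing function of $\phi$ if, for every $\mu>0$, the function $\tphi(\cdot,\mu)$ is continuously differentiable and $|\tphi(\theta,\mu)-\phi(\theta)|\le\mu$ for all $\theta\in\R^m$. It is convex if every $\tphi(\cdot,\mu)$ is convex.
\end{definition}

Besides accuracy, the SSG theory needs an unbiased estimate of $\nabla_x\tilde f$ with second moment at most $G^2/\mu^2$~\cite[Assumptions 3.1--3.3]{GTV}. For problem~\eqref{prob} with $m=1$, unbiasedness is obtained in~\cite[Proposition 4.2]{GTV} when $\tphi'$ is linear on the range of the samples. This presupposes a mean-preserving sampling rule confined to the smoothing region. Such a rule is not constructed there, and the hinge is left aside.

One would rather use ordinary independent samples and design the smoothing function accordingly. This raises the question studied here: \emph{does some smoothing function admit an unbiased gradient estimator with these properties, and how small can $G$ be?}

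\subsection{Short review of unbiased estimation of functions of a mean}
Randomized telescoping sums remove the bias from a convergent sequence of estimators~\cite{McL,RG}. Blanchet, Glynn, and Pei~\cite{BGP} used them to estimate $g(\E[Z])$ with finite variance and finite expected cost when $g$ has a locally H\"older derivative. An approach based on Taylor series is given in~\cite{CCS}. Bounded unbiased estimators are studied under the name of Bernoulli factories~\cite{NP,KKLS,PS}. In one variable, Holtz, Nazarov, and Peres~\cite{HNP} related the tail of the sample size to the H\"older smoothness of $g$. Exact sampling from the gradient of the entropic smoothing of the maximum appears in~\cite{DHKN}.

In these works the function to be estimated is fixed. In our question it may be the gradient of any function within $\mu$ of $\phi$, and a lower bound must cover all these choices.

\subsection{Smoothing techniques in high dimension}
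The Moreau envelope~\cite{Mor} has accuracy $\mu/2$ and a $(1/\mu)$-Lipschitz gradient in every dimension. Wolfowitz's sequential Cram\'er--Rao inequality~\cite{Wol} detects only this Lipschitz constant, which suggests that $G$ could be independent of $m$. On the other hand, Nemirovskii and Semenov~\cite{NS} showed that Lipschitz functions on a Hilbert ball cannot always be uniformly approximated by functions with uniformly continuous second derivatives (see also Wells~\cite{Wel}). That phenomenon motivated our lower bounds, although their proofs do not use it.

\subsection{Unbiased smoothing in the compositional case---our contribution}
Suppose an estimator draws a random number $N$ of samples, with noise at most $\sigma$, and returns $Y$. For $q\in(1,\infty]$, we measure its cost by $K_q=\|Y\|_{L^q}(\E[N])^{1-1/q}$, with each factor taken in the worst case (see Section~\ref{sec:model}). Define
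\[
\kappa_q(m)=\begin{cases}1,&1<q<2,\\ \log(2m),&q=2,\\ m^{1/2-1/q},&2<q\le\infty.\end{cases}
\]
Theorems~\ref{thm:upper}, \ref{thm:two}, and~\ref{thm:other} show that, for all $m\ge1$ and $0<\mu\le2^{-14}\sigma$,
\begin{equation}\label{main}
\sup_{\phi}\;\inf_{\tphi}\;\inf_{(N,Y)}K_q\;=\;\Theta\!\left(\kappa_q(m)\,(\sigma/\mu)^{2-2/q}\right),
\end{equation}
with constants depending only on $q$. Here $\phi$ ranges over convex $1$-Lipschitz functions on $\R^m$, $\tphi$ over its convex smoothing functions, and $(N,Y)$ over unbiased estimators of $\nabla\tphi(\cdot,\mu)$.

The case $q=2$ is the one needed by the SSG method. The upper bound shows that the three assumptions of~\cite{GTV} can be met for every such $\phi$, including the hinge, with two samples per iteration on average (Section~\ref{sec:upper}). Our main result is the matching lower bound (Section~\ref{sec:two}). It combines a Cram\'er--Rao type inequality that adds up over scales with a polyhedral function whose convex smoothings all oscillate on about $\log m$ scales.

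The other moments are treated in Section~\ref{sec:other}. They include bounded outputs ($q=\infty$), which a sampling rule confined to the smoothing region would produce. Appendix~\ref{app} shows that non-convex smoothing functions cannot remove the dependence on $m$ for $q=2$ either, already for the vector hinge.

\section{Introduction to estimators with a random sample size}\label{sec:model}
In this section, we specify what an estimator may do and how it is charged. Throughout the paper, $c$ and $C$ denote positive absolute constants that may change from line to line, and $C_q$ depends only on $q$.

Let $\mathcal P$ be the set of distributions $P$ of random vectors $Z\in\R^m$ with $\|Z-\theta_P\|\le\sigma$ almost surely, where $\theta_P=\E_P[Z]$. Let $Z_1,Z_2,\ldots$ be independent samples from $P$, and let $U$ be an independent random seed.

\begin{definition}\label{def:est}
An estimator is a stopping time $N\ge0$ for the filtration generated by $(U,Z_1,\ldots,Z_n)$, $n\ge0$, together with a measurable function $Y$ of $(U,Z_1,\ldots,Z_N)$. Neither rule depends on $P$. The estimator is unbiased for $g$ if $N<\infty$ almost surely and $\E_P[Y]=g(\theta_P)$ for all $P\in\mathcal P$. Its cost is
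\[
K_q=\Big(\sup_{P\in\mathcal P}\|Y\|_{L^q(P)}\Big)\Big(\sup_{P\in\mathcal P}\E_P[N]\Big)^{1-1/q},
\]
with $K_q=\infty$ if either supremum is infinite.
\end{definition}

The exponent makes $K_q$ invariant under running the estimator only with probability $p$ and dividing its output by $p$. In particular, $K_2^2$ is the second moment times the expected sample size.

Lower bounds in this model apply to every way of estimating $\nabla_x\tilde f$. Indeed, take $\psi(x,\xi)=x+\xi$ with $\xi\sim P$. Then $\nabla_x\tilde f(0,\mu)=\nabla\tphi(\theta_P,\mu)$, and values and Jacobians at arbitrary points reveal nothing beyond the samples of $\xi$.

We will often restrict an estimator to a line. Given $w\in\R^m$ and a coordinate vector $e_i$, let $F(s)=\tphi(w+se_i,\mu)$. If $B\in\{-1,1\}$ has mean $t\in[-1,1]$, the distribution of $w+\frac\sigma2Be_i$ lies in $\mathcal P$. Hence the $i$th coordinate of an unbiased estimator of $\nabla\tphi(\cdot,\mu)$ is an unbiased estimator of
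\begin{equation}\label{line}
h(t)=F'(\sigma t/2)
\end{equation}
from independent signs of mean $t$. If $N$ were bounded, $h$ would be a polynomial of bounded degree for every $w$. Then $F$ would be a polynomial of linear growth, hence affine. So an unbounded random sample size is necessary, even for $\phi=|\cdot|$.

\section{The unbiased smoothing gradient estimator}\label{sec:upper}
\subsection{Algorithm and assumptions}
We need only the following condition on the outer function.

\begin{assumption}[Convex Lipschitz outer function]\label{ass:phi}
The function $\phi:\R^m\to\R$ is convex and $1$-Lipschitz.
\end{assumption}

We apply Gaussian smoothing (see~\cite{DBW}) to the Moreau envelope. With $\gamma$ a standard Gaussian vector in $\R^m$, set
\begin{equation}\label{smooth}
\phi_\mu(\theta)=\min_{w}\Big\{\phi(w)+\frac{\|\theta-w\|^2}{2\mu}\Big\},\qquad
\tphi(\theta,\mu)=\E\Big[\phi_\mu\Big(\theta+\frac{\mu}{\sqrt m}\gamma\Big)\Big].
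\end{equation}
In this section we write $g=\nabla\tphi(\cdot,\mu)$. We treat $g$ as known and count only samples.

\begin{proposition}\label{prop:smooth}
Under Assumption~\ref{ass:phi}, \eqref{smooth} defines a convex smoothing function. Moreover, $\|g\|\le1$, $g$ is $(1/\mu)$-Lipschitz, and $\|D^3g(\theta)[u,u,u]\|\le2m\|u\|^3/\mu^3$ for all $\theta$ and $u$.
\end{proposition}
\begin{proof}
The envelope $\phi_\mu$ is convex and $1$-Lipschitz, has a $(1/\mu)$-Lipschitz gradient, and satisfies $\phi-\mu/2\le\phi_\mu\le\phi$. Averaging preserves the first three properties and gives $\phi_\mu\le\tphi(\cdot,\mu)\le\phi_\mu+\mu/2$. Along a line, $g$ is the convolution of a $(1/\mu)$-Lipschitz function with the Gaussian density of variance $\mu^2/m$. The second derivative of this density has $L^1$ norm $(m/\mu^2)\,\E|\gamma_1^2-1|\le2m/\mu^2$, which gives the last bound.
\end{proof}

The estimator is a randomized telescoping sum as in~\cite{McL,RG,BGP}, with one step of Richardson extrapolation. Arrange $4n$ samples in a $4\times n$ array with row means $\bar Z_1,\ldots,\bar Z_4$. For $r\in\{1,2,4\}$, let $g_r$ be the average of $g(\frac1r\sum_{i\in I}\bar Z_i)$ over the subsets $I\subseteq\{1,2,3,4\}$ of size $r$, and set
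\[
\Delta_n=2g_4-3g_2+g_1 .
\]
Let $\bar\Delta_n$ be the average of $\Delta_n$ over all permutations of the entries within each column. Averaging over subsamples to get almost sure bounds is a device from Bernoulli factories~\cite{NP,KKLS}. Finally, for $l\ge0$, define
\[
n_0=\Big\lceil\frac{\sigma^2}{\mu^2}\Big\rceil,\quad
\delta_l=\min\{2^{-l/2},m2^{-3l/2}\},\quad
S=\sum_{l\ge0}\delta_l2^{l(1-1/q)},\quad
p_l=\frac{\delta_l2^{-l/q}}{4n_0S}.
\]
These numbers satisfy
\begin{equation}\label{budget}
\sum_{l\ge0}4n_02^lp_l=1,
\end{equation}
so in particular $\sum_lp_l\le1$.

\begin{algorithm}[H]
\caption{Unbiased smoothing gradient estimator}\label{alg}
\textbf{Input:} $\mu$, $\sigma$, and $q$.

\textbf{Step 1.} Select level $l\ge0$ with probability $p_l$. With the remaining probability, return $Y=0$ without sampling.

\textbf{Step 2.} If $l=0$, draw a $4\times n_0$ array and set $D_0=2g_2-g_1$. If $l\ge1$, draw a $4\times n$ array with $n=2^{l-1}n_0$ and set $D_l=\bar\Delta_n$.

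\textbf{Step 3.} Return $Y=D_l/p_l$.
\end{algorithm}

\subsection{Moments of the estimator}
We can now prove the upper bound in~\eqref{main}.

\begin{theorem}[Upper bound for all moments]\label{thm:upper}
Under Assumption~\ref{ass:phi}, let $0<\mu\le\sigma$ and $q\in(1,\infty]$. Then Algorithm~\ref{alg} is unbiased for $g$, and for every $P\in\mathcal P$,
\[
\E_P[N]\le1,\qquad \|Y\|_{L^q(P)}\le C_q\,\kappa_q(m)\,(\sigma/\mu)^{2-2/q}.
\]
\end{theorem}
\begin{proof}
First, we bound $\Delta_n$. Let $\bar Z$ be the mean of the whole array, $u_i=\bar Z_i-\bar Z$, and $\rho=\max_i\|u_i\|$. Since $\sum_iu_i=0$, every symmetric bilinear map $Q$ satisfies
\[
\frac16\sum_{i<j}Q\Big[\frac{u_i+u_j}2,\frac{u_i+u_j}2\Big]=\frac1{12}\sum_iQ[u_i,u_i].
\]
Hence the Taylor terms of $g$ at $\bar Z$ of orders $0$, $1$, and $2$ cancel in $\Delta_n=(g_1-g_4)-3(g_2-g_4)$. Proposition~\ref{prop:smooth} gives
\begin{equation}\label{delta}
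\|\Delta_n\|\le4\min\{\rho/\mu,\;m\rho^3/\mu^3\}.
\end{equation}

Next, fix the samples and permute each column independently and uniformly. Each $nu_i$ is then a sum of $n$ independent centered vectors of norm at most $2\sigma$. Expanding the fourth power gives $\E\|nu_i\|^4\le3n^2(2\sigma)^4$, so $\E[\rho^4]\le192\sigma^4/n^2$. Averaging~\eqref{delta} over the permutations, and noting that $\|D_0\|\le3$, we obtain
\begin{equation}\label{Dl}
\|D_l\|\le C\delta_l\quad\text{almost surely, for all }l\ge0.
\end{equation}

Let $\bar g_n=\E_P[g((Z_1+\cdots+Z_n)/n)]$ and $b_n=2\bar g_{2n}-\bar g_n$. Then $\E_P[D_0]=b_{n_0}$ and $\E_P[\bar\Delta_n]=\E_P[\Delta_n]=b_{2n}-b_n$. Since $g$ is Lipschitz, $b_n\to g(\theta_P)$. By~\eqref{Dl}, $Y$ is integrable and $\E_P[Y]=\sum_l\E_P[D_l]=g(\theta_P)$.

Level $l$ uses at most $4n_02^l$ samples, so $\E_P[N]\le1$ by~\eqref{budget}. On that level, $\|Y\|\le4Cn_0S\,2^{l/q}$. Using~\eqref{budget} again when $q<\infty$, we get $\|Y\|_{L^q(P)}\le CS(4n_0)^{1-1/q}$. Finally, $n_0\le2\sigma^2/\mu^2$ and
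\[
S=\sum_{2^l\le m}2^{l(1/2-1/q)}+m\sum_{2^l>m}2^{-l(1/2+1/q)}\le C_q\kappa_q(m).\qedhere
\]
\end{proof}

\begin{remark}
For $q<\infty$ the permutations can be omitted, so that at most $11$ evaluations of $g$ are needed. Indeed, the Marcinkiewicz--Zygmund inequality in Hilbert space gives $\|\rho\|_{L^{3q}(P)}\le C_q\sigma/\sqrt n$. Thus~\eqref{Dl} holds in $L^q(P)$ with $\Delta_n$ in place of $\bar\Delta_n$ and $C_q$ in place of $C$, which suffices.
\end{remark}

The next result supplies the gradient estimates for the SSG method. Here $\nabla\psi$ is the transposed Jacobian, measured in the operator norm.

\begin{corollary}\label{cor:ssg}
Under Assumption~\ref{ass:phi}, suppose that $\|\psi(x,\xi)-\psi(x)\|\le\sigma$ almost surely, $\E[\nabla_x\psi(x,\xi)]=\nabla\psi(x)$, and $\E\|\nabla_x\psi(x,\xi)\|^2\le G_1^2$. For $0<\mu\le\sigma$, let $Y$ be the output of Algorithm~\ref{alg} with $q=2$ on samples of $\psi(x,\xi)$, and let $\xi'$ be one more sample. Then $\nabla_x\psi(x,\xi')Y$ is unbiased for $\nabla_x\tilde f(x,\mu)$, uses at most two samples on average, and has second moment at most $G^2/\mu^2$ with $G=CG_1\sigma\log(2m)$.
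\end{corollary}
\begin{proof}
We have $\nabla_x\tilde f(x,\mu)=\nabla\psi(x)g(\psi(x))$. Apply Theorem~\ref{thm:upper} and the independence of $\xi'$ and $Y$.
\end{proof}

The convex SSG rate $O(T^{-1/4})$ of~\cite[Theorem 3.1]{GTV} uses only values $\mu\le1$, and we may take $\sigma\ge1$. Under its convexity and boundedness assumptions, that rate therefore holds for~\eqref{prob} with ordinary sampling and at most $2T$ samples in expectation.

\section{Case $q=2$}\label{sec:two}
In this section, we show that the factor $\log(2m)$ is necessary. A cheap estimator cannot follow a function whose average slope changes sign from each scale to the next. In low dimension, a smoothing function can erase such fine oscillations. We will combine the oscillations of many variables into a change of order one in the gradient, which no convex smoothing function can erase.

Fix a number of scales $L\ge1$. For $\eps\in\{-1,1\}^L$, define
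\[
\alpha(\eps)=\sum_{l=1}^L4^{-l}\eps_l,\qquad
\beta(\eps)=\sum_{l=1}^L(-4)^{-l}\eps_l,\qquad
\zeta(\eps)=\sum_{l=1}^L(-4)^{l}\eps_l .
\]

\subsection{About stochasticity}
When $\eps$ is uniform, $4^l\E[\eps_lh(\alpha(\eps))]$ is an average slope of $h$ at scale $4^{-l}$. The next proposition bounds the alternating sum of all $L$ slopes by the Cram\'er--Rao bound for a single one, up to a constant. As in the van Trees inequality (see~\cite{GL}), the proof puts a prior on the parameter.

\begin{proposition}\label{prop:multi}
Let $0<\eta\le1/2$. Suppose that each observation is a pair $(B,B')$ of independent signs with means $p(\alpha)=\eta(\cos\alpha,\sin\alpha)$. Let $(N,Y)$ be a real estimator with $\E_\alpha[Y]=h(\alpha)$, $\E_\alpha[Y^2]\le V$, and $\E_\alpha[N]\le\bar N$ for all $\alpha\in\R$. Then, for uniform $\eps$,
\[
\big|\E[\zeta(\eps)h(\alpha(\eps))]\big|\le C\eta\sqrt{V\bar N},
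\]
where $C$ does not depend on $L$.
\end{proposition}
\begin{proof}
Draw $\eps$ and run the estimator with parameter $\alpha=\alpha(\eps)$. For $\|p\|\le1/2$ and $a\in\R$, let
\[
\ell(p)=\sum_{i=1}^N\big[\log(1+p_1B_i)+\log(1+p_2B_i')\big],\qquad u(a)=\ell(p(a)).
\]
Given the seed and the observations up to time $N$, the posterior probability of $\eps$ is proportional to $\exp u(\alpha(\eps))$. Let $\alpha_l^\pm$ be the value of $\alpha(\eps)$ when $\eps_l$ is replaced by $\pm1$, and let $d_l=\frac12[u(\alpha_l^+)-u(\alpha_l^-)]$. If we also condition on the other digits of $\eps$, the mean of $\eps_l$ is $\tanh d_l$. Therefore
\begin{equation}\label{YW}
\E[\zeta(\eps)h(\alpha)]=\E[\zeta(\eps)Y]=\E[YW],\qquad W=\sum_{l=1}^L(-4)^l\tanh d_l .
\end{equation}

We now show that $|W|\le C\Lambda$, where $\Lambda=\eta\,(\|\nabla\ell(p(\alpha))\|+\sqrt N)$. Clearly $|u'(\alpha)|\le\Lambda$. Since $\|\nabla^2\ell\|\le4N$, for $|a-\alpha|\le1$ we have
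\[
|u''(a)|\le4N\eta^2+\eta\big(\|\nabla\ell(p(\alpha))\|+4N\eta\big)\le\Lambda+8\Lambda^2 .
\]
One of $\alpha_l^\pm$ equals $\alpha$, and the other is at distance $2\cdot4^{-l}$. By Taylor's formula,
\[
|d_l-4^{-l}u'(\alpha)|\le16^{-l}(\Lambda+8\Lambda^2).
\]
The indices with $4^l\le\Lambda$ contribute at most $4\Lambda/3$ to $|W|$. For the remaining indices, $|d_l|\le10\cdot4^{-l}\Lambda$, and the inequality $|\tanh z-z|\le|z|^3/3$ gives
\[
|4^l\tanh d_l-u'(\alpha)|\le4^{-l}(\Lambda+8\Lambda^2)+334\cdot16^{-l}\Lambda^3 .
\]
The sum of the right-hand side over all $l\ge1$ with $4^l>\Lambda$ is at most $C\Lambda$. The remaining indices are consecutive, so their leading terms $(-1)^lu'(\alpha)$ sum to at most $\Lambda$ in absolute value. This proves $|W|\le C\Lambda$.

Finally, given $\eps$, each coordinate of $\nabla\ell(p(\alpha))$ is a stopped sum of i.i.d.\ centered variables with variance at most $4/3$. Wald's second identity yields $\E\|\nabla\ell(p(\alpha))\|^2\le\frac83\bar N$, and hence $\E[\Lambda^2]\le8\eta^2\bar N$. The Cauchy--Schwarz inequality applied to~\eqref{YW} completes the proof.
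\end{proof}

\subsection{About convexity}
Next, we construct the outer function. Let $k=16^L$, and let $\Omega$ be the set of tuples $\omega=(\eps^1,\ldots,\eps^k)$ with $\eps^j\in\{-1,1\}^L$. Write $\alpha_j$, $\beta_j$, and $\zeta_j$ for $\alpha(\eps^j)$, $\beta(\eps^j)$, and $\zeta(\eps^j)$. Since $k$ is a power of two, there is a matrix $H\in\{-1,1\}^{k\times k}$ with $H^\top H=kI$. Identifying $\mathbb C^k$ with the Euclidean space $\R^{2k}$, define unit vectors $\Gamma(\omega)\in\mathbb C^k$ by
\[
\Gamma_s(\omega)=k^{-1/2}\exp\Big(\iu\sum_{j=1}^kH_{sj}\beta_j\Big),\qquad s=1,\ldots,k.
\]
These vectors will be prescribed as partial gradients. The next proposition provides the points at which they are prescribed.

\begin{proposition}\label{prop:embed}
There exist $d_0\le CkL$ and a map $X$ from $\Omega$ to the unit ball of $\R^{d_0}$ such that:
\begin{enumerate}
\item[(i)] $\|\Gamma(\omega)-\Gamma(\omega')\|\le4\|X(\omega)-X(\omega')\|$ for all $\omega,\omega'\in\Omega$;
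\item[(ii)] for each $j$, one has $X(\omega)=a_j\cos\alpha_j+a_j'\sin\alpha_j$, where $a_j$ and $a_j'$ have norm at most one and do not depend on $\eps^j$.
\end{enumerate}
\end{proposition}
\begin{proof}
Given $\omega$ and $\omega'$, let $\delta^2=\sum_j(\alpha_j-\alpha_j')^2$. If $\eps$ and $\eps'$ first differ at digit $l$, then $|\alpha(\eps)-\alpha(\eps')|\ge\frac434^{-l}$ and $|\beta(\eps)-\beta(\eps')|\le\frac834^{-l}$. Thus $|\beta_j-\beta_j'|\le2|\alpha_j-\alpha_j'|$ for all $j$, and $H^\top H=kI$ gives
\begin{equation}\label{Gamma}
\|\Gamma(\omega)-\Gamma(\omega')\|\le2\min\{1,\delta\}.
\end{equation}

Consider the unit vectors $\Psi(\omega)=\bigotimes_{j=1}^k(\cos\alpha_j,\sin\alpha_j)\in\R^{2^k}$. Since $0\le\cos z\le e^{-z^2/2}$ for $|z|\le2/3$,
\[
\|\Psi(\omega)-\Psi(\omega')\|^2=2-2\prod_j\cos(\alpha_j-\alpha_j')\ge2-2e^{-\delta^2/2}\ge\tfrac34\min\{1,\delta^2\}.
\]
Moreover, $\Psi=\Psi_j\cos\alpha_j+\Psi_j'\sin\alpha_j$, where the unit vectors $\Psi_j$ and $\Psi_j'$ are obtained by replacing the $j$th factor with $(1,0)$ and $(0,1)$.

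By the Johnson--Lindenstrauss lemma~\cite{JL}, for any $n\ge2$ vectors there is a linear map $A$ into dimension at most $C\log n$ with $\frac34\|z\|\le\|Az\|\le\|z\|$ for each of them. We apply it to all the vectors $\Psi(\omega)$, $\Psi_j(\omega)$, $\Psi_j'(\omega)$, and $\Psi(\omega)-\Psi(\omega')$, of which there are at most $(2k+2)4^{kL}$. Then $X=A\Psi$ satisfies (ii) and $\|X(\omega)-X(\omega')\|\ge\frac12\min\{1,\delta\}$. Together with~\eqref{Gamma}, this proves (i).
\end{proof}

On $\R^{d_0}\times\R^{2k}\times\R$, define the polyhedral function
\begin{equation}\label{hard}
\phi(w,y,z)=\frac12\max_{\omega\in\Omega}\Big\{\langle X(\omega),w\rangle+\langle\Gamma(\omega),y\rangle-\frac z2\|X(\omega)\|^2\Big\}.
\end{equation}
It satisfies Assumption~\ref{ass:phi} and does not depend on $\mu$ or $\sigma$. Let $R=2^{11}\mu$ and $\theta_\omega=R\,(X(\omega),0,1)$.

\begin{proposition}\label{prop:rigid}
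Let $\tphi$ be a convex smoothing function of~\eqref{hard}, and let $\hat\Gamma(\omega)=2\nabla_y\tphi(\theta_\omega,\mu)$. Then $\|\hat\Gamma(\omega)-\Gamma(\omega)\|\le1/4$ for all $\omega\in\Omega$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:embed}(i) and $4t\|y\|-t^2/2\le8\|y\|^2$, we have
\begin{align*}
\frac2R\big[\phi(\theta_\omega+R(0,y,0))-\phi(\theta_\omega)\big]
&=\max_{\omega'}\Big\{\langle\Gamma(\omega'),y\rangle-\frac12\|X(\omega')-X(\omega)\|^2\Big\}\\
&\le\langle\Gamma(\omega),y\rangle+8\|y\|^2 .
\end{align*}
The convexity and accuracy of $\tphi$ then give
\[
\langle\hat\Gamma(\omega)-\Gamma(\omega),y\rangle\le8\|y\|^2+4\mu/R=8\|y\|^2+2^{-9}.
\]
The claim follows by taking $y=(\hat\Gamma(\omega)-\Gamma(\omega))/16$.
\end{proof}

\subsection{About smoothing}
The error $1/4$ in Proposition~\ref{prop:rigid} is far larger than the finest oscillation $4^{-L}$. Averaging over the $k$ variables will nevertheless recover all $L$ scales.

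\begin{theorem}[Lower bound for the second moment]\label{thm:two}
For every $m\ge1$, there is a polyhedral function $\phi$ satisfying Assumption~\ref{ass:phi} with the following property. For every convex smoothing function $\tphi$ and every $0<\mu\le2^{-14}\sigma$, each unbiased estimator of $\nabla\tphi(\cdot,\mu)$ satisfies
\[
K_2\ge c\,\frac\sigma\mu\,\log(2m).
\]
\end{theorem}
\begin{proof}
Consider first the function~\eqref{hard}, and assume $K_2<\infty$. Let $\omega$ be uniform on $\Omega$. For each $j$, define $y_j\in\mathbb C^k$ by
\[
(y_j)_s=\iu H_{sj}\,e^{-\iu H_{sj}\beta_j}\,\Gamma_s(\omega)=(\sin\beta_j+\iu H_{sj}\cos\beta_j)\,\Gamma_s(\omega).
\]
The first expression shows that $y_j$ is a unit vector that does not depend on $\eps^j$. We set $v=\frac1k\sum_j\zeta_jy_j$ and estimate $\E\langle v,\hat\Gamma\rangle$ in two ways.

For an upper bound, fix $j$ and all blocks of $\omega$ other than $\eps^j$. Let $(B,B')$ be as in Proposition~\ref{prop:multi} with $\eta=4R/\sigma\le1/2$, and let
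\[
Z=\Big(\frac\sigma4(Ba_j+B'a_j'),\;0,\;R\Big).
\]
Its distribution lies in $\mathcal P$ for every $\alpha$. By Proposition~\ref{prop:embed}(ii), its mean at $\alpha=\alpha_j$ is $\theta_\omega$. The real estimator $2\langle(0,y_j,0),Y\rangle$ then has mean $\langle y_j,\hat\Gamma(\omega)\rangle$. We apply Proposition~\ref{prop:multi} to it, and average over the other blocks and over $j$, to obtain
\begin{equation}\label{up}
\E\langle v,\hat\Gamma\rangle\le C\,\frac\mu\sigma\,K_2 .
\end{equation}

For a lower bound, let $b=\E[\zeta_1\sin\beta_1]$. By independence of the digits and $(\sin z)/z\ge\cos z$ on $(0,1/4]$,
\[
b=\sum_{l=1}^L4^l\sin(4^{-l})\prod_{l'\ne l}\cos(4^{-l'})\ge L\prod_{l=1}^L\cos(4^{-l})\ge\frac{29}{30}L .
\]
The second expression for $y_j$ and the identity $H^\top H=kI$ give
\[
\langle v,\Gamma\rangle=\frac1k\sum_j\zeta_j\sin\beta_j,\qquad
\|v\|^2=\langle v,\Gamma\rangle^2+\frac1{k^2}\sum_j\zeta_j^2\cos^2\beta_j .
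\]
Hence $\E\langle v,\Gamma\rangle=b$. Since the blocks are independent and $k=16^L$,
\[
\E\|v\|^2\le b^2+\frac{\E[\zeta_1^2]}k\le b^2+\frac{16}{15}\le4b^2 .
\]
Proposition~\ref{prop:rigid} now yields
\begin{equation}\label{low}
\E\langle v,\hat\Gamma\rangle\ge b-\tfrac14\E\|v\|\ge b/2\ge L/3 .
\end{equation}
Combining~\eqref{up} and~\eqref{low}, we get $K_2\ge cL\sigma/\mu$.

Finally, the construction uses $d_0+2k+1\le C_132^L$ coordinates for an absolute constant $C_1$. If $m\ge32C_1$, take the largest $L$ with $C_132^L\le m$, so that $L\ge c\log(2m)$. We let $\phi$ ignore the extra coordinates and set them to zero in $\theta_\omega$ and $Z$. If $m<32C_1$, the claim follows from Theorem~\ref{thm:other} below with $k=1$.
\end{proof}

Convexity of $\tphi$ is what~\cite[Assumption 3.4]{GTV} requires when $\psi(x,\xi)=x+\xi$. Thus the constant $G$ in Corollary~\ref{cor:ssg} has the best possible dependence on $m$ and $\sigma$ in the convex SSG framework.

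\section{Case $q\ne2$}\label{sec:other}
For the other moments a single scale suffices, and the smoothing function need not be convex. We write $\Delta_\delta h(t)=h(t+\delta)-h(t)$ and $r=1-1/q$. The first proposition adapts the necessity argument of~\cite[Section 3]{HNP} to unbounded estimators.

\begin{proposition}\label{prop:third}
Let $(N,Y)$ be a real estimator based on independent signs of mean $t$. Suppose that $\E_t[Y]=h(t)$, $\|Y\|_{L^q(\Prob_t)}\le M$, and $\E_t[N]\le\bar N$ for all $t\in[-1,1]$, and let $K=M\bar N^r$. Then $|\Delta_\delta^3h(t)|\le CK\delta^{2r}$ whenever $\delta>0$ and $[t,t+3\delta]\subseteq[-\frac12,\frac12]$.
\end{proposition}
\begin{proof}
The inequalities of H\"older and Markov give $\E_t[|Y|;N\ge n]\le Kn^{-r}$. Let $h_j(t)=\E_t[Y;2^j\le N<2^{j+1}]$. Splitting $Y$ into its positive and negative parts expresses $h_j$ as a difference of two polynomials in $(1+t)/2$. Each has nonnegative coefficients in the Bernstein basis of degree $2^{j+1}$ and is at most $K2^{-jr}$ on $[0,1]$.

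By an inequality of Lorentz~\cite[Theorem 3]{Lor} (see~\cite[Result 11]{HNP}), a polynomial with nonnegative Bernstein coefficients of degree $n$ that is at most $1$ on $[0,1]$ has third derivative bounded by $Cn^{3/2}$ on $[\frac14,\frac34]$. Thus $|h_j'''|\le CK2^{j(3/2-r)}$ on $[-\frac12,\frac12]$. Let $J$ be the least integer with $2^J\ge\delta^{-2}$. Since $\E_t[Y;N=0]$ is constant,
\[
|\Delta_\delta^3h(t)|\le CK\delta^3\sum_{0\le j<J}2^{j(3/2-r)}+8K2^{-Jr}\le CK\delta^{2r}.\qedhere
\]
\end{proof}

The next proposition finds a line on which a smoothing function retains a fine feature of $\phi$. For a distribution $\lambda$ on $\R$ and $k\le m$, let $\lambda^k$ be the law of a vector whose first $k$ coordinates are independent with law $\lambda$ and whose other coordinates are zero.

\begin{proposition}\label{prop:hybrid}
Let $\lambda_0$ and $\lambda_1$ be finitely supported, with $|\int\phi\,d\lambda_1^k-\int\phi\,d\lambda_0^k|\ge4\mu$. For every smoothing function $\tphi$, there exist $w$ and $i$ such that $F(s)=\tphi(w+se_i,\mu)$ satisfies $|\int F\,d(\lambda_1-\lambda_0)|\ge2\mu/k$.
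\end{proposition}
\begin{proof}
The two integrals of $\tphi(\cdot,\mu)$ differ by at least $2\mu$. Replace $\lambda_0$ by $\lambda_1$ in one coordinate at a time. Some replacement changes the integral by at least $2\mu/k$, and this remains true for some fixed value of the other coordinates.
\end{proof}

\begin{theorem}[Lower bound for all moments]\label{thm:other}
Let $1\le k\le m$, $\phi(\theta)=k^{-1/2}\sum_{i\le k}|\theta_i|$, $q\in(1,\infty]$, and $0<\mu\le\sigma/64$. For every smoothing function $\tphi$, convex or not, each unbiased estimator of $\nabla\tphi(\cdot,\mu)$ satisfies
\[
K_q\ge c\,k^{1/2-1/q}(\sigma/\mu)^{2-2/q}.
\]
\end{theorem}
\begin{proof}
Set $\tau=8\mu/\sqrt k$. Let $\lambda_0$ be uniform on $\{-\tau,\tau\}$, and let $\lambda_1$ give masses $\frac18,\frac68,\frac18$ to $-2\tau,0,2\tau$. The corresponding means of $\phi$ are $8\mu$ and $4\mu$. Proposition~\ref{prop:hybrid} provides $F$ with
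\[
\frac{2\mu}k\le\frac18\big|\Delta_\tau^4F(-2\tau)\big|=\frac18\Big|\int_{-2\tau}^{-\tau}\Delta_\tau^3F'(s)\,ds\Big|.
\]
Hence $|\Delta_\tau^3F'(s)|\ge2/\sqrt k$ for some $s\in[-2\tau,-\tau]$. Since $4\tau/\sigma\le1/2$, Proposition~\ref{prop:third} applies to~\eqref{line} with $\delta=2\tau/\sigma$. It gives $2/\sqrt k\le CK_q(2\tau/\sigma)^{2r}$, which is the claim.
\end{proof}

Taking $k=1$ for $q<2$ and $k=m$ for $q>2$ completes the proof of~\eqref{main}.

\section{Conclusions and future works}
We determined the worst-case cost of exactly unbiased gradients of convex smoothing functions, for every moment $q\in(1,\infty]$. The second moment is the threshold between dimension-free cost and polynomial growth in the dimension. At that threshold, the scaling $G^2/\mu^2$ assumed in~\cite{GTV} is exactly right at constant expected sample size, and $G$ must grow like $\log m$.

These lower bounds concern exact unbiasedness for smoothings of the outer function. They do not restrict methods that tolerate bias, such as~\cite{WFL,ZX}, or primal--dual methods, which attain the rate $T^{-1/2}$ under additional structure~\cite{ZL}.

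Two questions remain open for $q=2$. If non-convex smoothing functions are allowed, our bounds place the worst-case value of $K_2\mu/\sigma$ between the orders $\sqrt{\log m}$ and $\log m$. The same gap remains for the particular case of the vector hinge.

\appendix
\section{Non-convex smoothing functions for the case $\phi(\theta)=\|\theta_+\|$}\label{app}
In this appendix, we give a lower bound for the vector hinge that holds for all smoothing functions. It uses a second inequality over scales, now centered at one point.

\begin{proposition}\label{prop:square}
In the setting of Proposition~\ref{prop:third} with $q=2$, let
\[
\chi(t)=\sup_{0<s\le t}|h(s)+h(-s)-2h(0)|.
\]
If $t_l=2^{-l}t_0$ with $0<t_0\le1/2$, then $\sum_{l\ge1}\chi(t_l)^2/t_l^2\le CK^2$.
\end{proposition}
\begin{proof}
Let $S_n$ be the sum of the first $n$ signs, $\Lambda_n=\max\{\sqrt n,|S_0|,\ldots,|S_n|\}$, and $\Lambda=\Lambda_N$. Doob's inequality and Wald's identity give $\E_0[\Lambda^2]\le5\bar N$.

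Fix $0<s\le1/4$, and let $\nu$ be the first $n$ with $s\Lambda_n\ge1$. This is a bounded stopping time. The likelihood ratios of the means $\pm s$ against $0$ are
\[
L_n^\pm=(1-s^2)^{n/2}\exp(\pm S_n\operatorname{artanh}s).
\]
For $n\le\nu$ we have $s\Lambda_n\le2$, so $L_n^\pm\le C$ and $|L_n^++L_n^--2|\le Cs^2\Lambda_n^2$. Now write
\begin{align*}
h(s)+h(-s)-2h(0)={}&\E_0[Y(L_N^++L_N^--2);N<\nu]\\
&+\E_s[Y;N\ge\nu]+\E_{-s}[Y;N\ge\nu]-2\E_0[Y;N\ge\nu].
\end{align*}
The event $\{N\ge\nu\}=\{s\Lambda\ge1\}$ is determined at time $\nu$. Hence $\Prob_{\pm s}(N\ge\nu)=\E_0[L_\nu^\pm;N\ge\nu]\le C\,\Prob_0(s\Lambda\ge1)$. Applying the Cauchy--Schwarz inequality to each term and taking the supremum over $s\le t_l$, we obtain
\[
\chi(t_l)^2\le CM^2\,\E_0\big[\min\{1,(t_l\Lambda)^4\}\big].
\]
The result follows because $\sum_lt_l^{-2}\min\{1,(t_l\Lambda)^4\}\le C\Lambda^2$.
\end{proof}

For example, the piecewise quadratic smoothing functions in~\cite[Section 2]{GTV} have derivatives with corners. At a corner the series diverges, so these two functions admit no unbiased gradient estimator with $K_2<\infty$.

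\begin{theorem}[Lower bound for the vector hinge]\label{thm:hinge}
Let $m\ge800$, $\phi(\theta)=\|\theta_+\|$, and $0<\mu\le\sigma/16$. For every smoothing function $\tphi$, convex or not, each unbiased estimator of $\nabla\tphi(\cdot,\mu)$ satisfies $K_2\ge c\,(\sigma/\mu)\sqrt{\log m}$.
\end{theorem}
\begin{proof}
Let $L$ be the largest integer with $200\cdot4^L\le m$. For $1\le l\le L$, set $\tau_l=2^{1-l}\mu/\sqrt L$ and $\pi_l=100\cdot4^l/m$. Then $\sum_l\pi_l\le1$ and $\pi_l\tau_l^2=400\mu^2/(mL)$. Let $\lambda_1$ give mass $\pi_l/3$ to $2\tau_l$ and mass $2\pi_l/3$ to $-\tau_l$ for each $l$, with the remaining mass at zero. Let $\lambda_0$ be its reflection about zero.

The mean of $\phi^2$ is $800\mu^2/3$ under $\lambda_0^m$ and $1600\mu^2/3$ under $\lambda_1^m$. Under $\lambda_1^m$, the variable $\phi^2$ is a sum of independent terms in $[0,4\mu^2]$. Thus $\operatorname{Var}(\phi^2)\le4\mu^2\E[\phi^2]$, and
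\[
\E\big|\phi-\sqrt{\E[\phi^2]}\big|\le\sqrt{\operatorname{Var}(\phi^2)/\E[\phi^2]}\le2\mu .
\]
Using Jensen's inequality under $\lambda_0^m$, the means of $\phi$ differ by at least $(\sqrt{1600/3}-2-\sqrt{800/3})\mu\ge4\mu$.

Take $F$ from Proposition~\ref{prop:hybrid} with $k=m$, and let $h$ be given by~\eqref{line}. With $E(s)=F'(s)+F'(-s)-2F'(0)$ and $t_l=4\tau_l/\sigma\le1/4$,
\[
|F(2\tau_l)-F(-2\tau_l)-2F(\tau_l)+2F(-\tau_l)|=\Big|\int_{\tau_l}^{2\tau_l}E-\int_0^{\tau_l}E\Big|\le2\tau_l\chi(t_l).
\]
Therefore, by the Cauchy--Schwarz inequality and Proposition~\ref{prop:square},
\[
\frac{2\mu}m\le\frac23\sum_{l=1}^L\pi_l\tau_l\chi(t_l)=\frac{3200\mu^2}{3\sigma mL}\sum_{l=1}^L\frac{\chi(t_l)}{t_l}\le\frac{C\mu^2K_2}{\sigma m\sqrt L}.
\]
Since $L\ge c\log m$, the claim follows.
\end{proof}

The Euclidean norm behaves differently. The gradient of its smoothing function $\sqrt{\|\theta\|^2+\mu^2}$ is bounded by $1$ and is $(1/\mu)$-Lipschitz. Its third directional derivatives are bounded by $C/\mu^3$ in every dimension, because each line lies in a plane through the origin. The proof of Theorem~\ref{thm:upper}, with $m$ replaced by $1$ in $\delta_l$, then gives $K_2\le C\sigma/\mu$. Hence $\|\theta\|$ admits dimension-free unbiased smoothing, whereas $\|\theta_+\|$ does not.

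\end{document}
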